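# On the Memory Cost of Anytime Last-Iterate Convergence under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the gradient noise has only a finite $p$-th moment, $p\in(1,2]$, and let $q=p/(p-1)$. On convex problems, the last iterate of Clipped-SGD reaches accuracy $\epsilon$ with high probability in $\widetilde O(\epsilon^{-q})$ steps, provided its stepsize decays to zero at a known horizon. The usual substitute for a known horizon is a second $d$-dimensional vector, such as a momentum buffer. We determine how much of that vector is needed.

We consider all optimizers that compute their update from the current stochastic gradient and $m$ bits of state. They may apply weight decay, but they do not read the iterate. For convex objectives with a known ridge term, we require error at most $\epsilon\sqrt{T/t}$ at every step $t\le T$, with probability $0.99$. When $m$ is at least polylogarithmic, the least feasible $T$ is, up to logarithmic factors in $d/\epsilon$,
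$$\epsilon^{-q}\cdot\min\{1+d/m,\ \epsilon^{-\nu}\},$$
where $\nu=1$ for Lipschitz objectives and $\nu=1/2$ for smooth ones. A horizon-free method attains this bound. The hard instances for the exact formula have a positive ridge term. Without one, we still prove that $o(d/\ln d)$ bits give no better dimension-free exponent than no state at all.

## 1 Introduction

Stochastic gradient descent (SGD) stores nothing but its iterate. Under light-tailed noise, this costs little. With a stepsize that ignores the horizon, every iterate is optimal with high probability, up to logarithmic factors [6, 11].

Under heavy-tailed noise, the optimal rate is $T^{-1/q}$ [14]. Liu [10] proved that the last iterate of Clipped-SGD attains it with high probability. His stepsize vanishes at a horizon fixed in advance, and he left anytime guarantees as an open direction. The horizon turns out to matter. For smooth objectives, Peng, Tang and Jia [16] showed that horizon-free rules moving along the current gradient have optimal time-uniform exponent $1/(q+\frac12)$, which is strictly below $1/q$.

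That lower bound does not cover momentum or averaging, and a second vector is a classical route to anytime guarantees [3, 15]. But a second vector is as large as the model. Many optimizers are designed to avoid this expense, either by transforming the gradient without any state or by keeping a factored, low-rank or sketched state [5, 19, 22]. Their updates need not follow the gradient, so the known obstruction does not apply to them. This leads to the following question:

> *Under heavy-tailed noise, how much state must an optimizer keep for its last iterate to be near-optimal at all times?*

### 1.1 Our Contributions

We answer the question up to logarithmic factors for optimizers that write to the iterate without reading it (Definition 1). Their update maps, randomness and running time are unrestricted.

- **Lower bound.** With $m$ bits of state, keeping all iterates accurate multiplies the number of steps by $\widetilde\Omega(\min\{d/(m+1),\epsilon^{-\nu}\})$. This holds for Lipschitz and for smooth convex objectives with a small ridge term (Theorem 1).
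- **Matching upper bound.** A horizon-free variant of Clipped-SGD sketches large gradients and applies them gradually. It matches the lower bound whenever $m$ is at least polylogarithmic (Theorem 3 and Corollary 1). Compressing the state by a factor $\kappa$ therefore costs a factor $\kappa$ in steps, until the state stops helping altogether.
- **No regularizer.** A weaker polynomial bound holds without the ridge term (Theorem 2). It implies that no optimizer with $o(d/\ln d)$ bits has a better dimension-free anytime exponent than Clipped-SGD (Corollary 2). For $p=2$, the resulting rates are $t^{-1/3}$ (Lipschitz) and $t^{-2/5}$ (smooth), against $t^{-1/2}$ with $\widetilde O(d)$ bits.
- **Technique.** The optimizer can write each gradient into the iterate at full precision, so communication lower bounds do not apply directly. We separate this channel from the $m$-bit channel and bound both (Section 4).

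### 1.2 Related Work

**Upper bounds.** High-probability last-iterate bounds for Clipped-SGD appear in [2]. Optimal rates with a known horizon were obtained in [10] and [7]. For smooth objectives, the stateless case of Theorem 3 recovers the exponent of [16], and we claim no novelty for that case. Our method combines error feedback [8, 21] with random sketching of the state [5]. Its analysis uses suffix averaging [18] and an induction on a single good event, as in [10].

**Lower bounds.** The closest work is [16], which restricts the direction of the update. We allow every direction and restrict the state instead. For bounded gradients, an unknown horizon has only a logarithmic cost for stepsize schedules [9].

Memory lower bounds for learning and optimization [12, 20] count all storage, including the iterate. Bounds for gradient compression [13] limit every gradient to a few bits. In our model the iterate is free and gradients are not compressed. To our knowledge, no tight trade-off for the additional state was known.

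## 2 Preliminary

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $\|X\|_s=(\mathbb E\|X\|^s)^{1/s}$. We write $\mathrm{clip}_\tau(g)=\min\{1,\tau/\|g\|\}g$ and $q=p/(p-1)\ge2$. The symbol $\nabla f(x)$ denotes a subgradient. Constants $C,c>0$ depend only on $p$, and $C$ may change from line to line.

**Objective.** We minimize
$$F(x)=f(x)+\tfrac\lambda2\|x\|^2,\qquad x\in\mathbb R^d,$$
starting from $x_1=0$. The coefficient $\lambda\in[0,1]$ is known. The error is $\Gamma(x)=F(x)-\min F$.

**Assumptions.** We normalize all problem parameters to one.

**Assumption 1.** $f$ is convex, and $F$ has a minimizer $x_\star$ with $\|x_\star\|\le1$.

**Assumption 2.** Either $f$ is $1$-Lipschitz, and we set $\nu=1$, or $\nabla f$ is $1$-Lipschitz, and we set $\nu=\frac12$.

**Assumption 3.** The oracle satisfies $\mathbb E\,g(x;Z)=\nabla f(x)$ and $\mathbb E\|g(x;Z)-\nabla f(x)\|^p\le1$ for all $x$. Each call uses an independent $Z$.

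An *instance* is an objective and an oracle satisfying Assumptions 1–3. Each result below holds separately for each value of $\nu$.

**Definition 1.** An *$m$-bit optimizer* has a state $s_t\in\{0,1\}^m$, with $s_1$ fixed, and a random seed $\omega$ independent of the oracle. At step $t$ it receives $g_t=g(x_t;Z_t)$ and sets
$$(s_{t+1},\Delta_t)=\Phi_t(s_t,g_t,\omega),\qquad x_{t+1}=\alpha_tx_t+\Delta_t,$$
where $\alpha_t=\alpha_t(s_{t+1},\omega)\in[0,1]$. The maps $\Phi_t$ and $\alpha_t$ are arbitrary measurable functions.

The clock, the seed and the workspace within a step are free. The factor $\alpha_t$ covers weight decay and the proximal step for the ridge term. Clipped, normalized, sign and orthogonalized gradient steps have $m=0$. Momentum and Adam keep $\Theta(d)$ words.

Some limit on reading $x_t$ is needed for the question to make sense. Otherwise an optimizer could hide unlimited state in the low-order digits of $x_t$. Our optimizers may still learn about $x_t$ through the gradients.

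**Definition 2.** An optimizer is *$(\epsilon,T)$-steady* if, on every instance, with probability at least $0.99$,
$$\Gamma(x_t)\le\epsilon\sqrt{T/t}\qquad\text{for all }t\le T.$$

Any time-uniform guarantee $\Gamma(x_t)\le Kt^{-a}$ with $a\le\frac12$ at this confidence gives steadiness with $\epsilon=KT^{-a}$. By a union bound, so does the same guarantee at each fixed $t$ with failure probability $1/(100T)$.

## 3 Anytime Last-Iterate Convergence with Limited State

In Sections 3.1 and 3.3, let $\epsilon\in(0,\frac13]$ and $\ell=\ln(d/\epsilon)$. We write $n=T\epsilon^q$ for the slowdown relative to $\epsilon^{-q}$ steps.

### 3.1 Lower Bounds

**Theorem 1.** *There is $c>0$ with the following property. Suppose*
$$1\le n\le\frac c\ell\min\Big\{\frac d{m+\ell},\ \epsilon^{-\nu}\Big\}.$$
*Then for every $m$-bit optimizer there is an instance with $\lambda=400\epsilon$ such that*
$$\Pr\Big[\exists\,t\in[c\epsilon^{-q},T]:\ \Gamma(x_t)>\epsilon\sqrt{T/t}\Big]>0.01.\tag{1}$$

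The optimizer may know $\epsilon$ and $T$. The cost comes from having to be accurate along the way. In contrast, for Lipschitz objectives the method of [10, Theorem 1] is a $0$-bit optimizer whose final iterate has error $\epsilon$ after $O(\epsilon^{-q})$ steps, at any fixed confidence.

**Remark 1.** Theorem 1 also holds if gradients are queried at $x_t+o_t(s_t,\omega)$ for an arbitrary offset $o_t$. In the proof, one adds $Ao_t$ to the argument of $\nabla W$. Thus lookahead steps and random probes do not help.

The ridge term is needed only for the exact dependence on $d/m$.

**Theorem 2.** *There is $c>0$ with the following property. Suppose*
$$1\le n\le c\min\Big\{\Big(\frac d{\ell(m+\ell)}\Big)^{1/5},\ \epsilon^{-\nu}\Big\}.$$
*Then for every $m$-bit optimizer, (1) holds on some instance with $\lambda=0$.*

### 3.2 Upper Bound

---

**Algorithm 1: Buffered Clipped-SGD**

**Input:** $p,\nu,\lambda$, confidence $\delta\in(0,1)$, compression ratio $\kappa\in\{1,\dots,d\}\cup\{\infty\}$.

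For $T=1,2,4,\dots$, run the epoch $t\in[T,2T)$ as follows.

1. Let $N=2^J$ be the largest power of two not exceeding $\max\{T/\kappa,\ T^{q/(q+\nu)}\}$. With a small numerical constant $c_\eta$, set
$$\varepsilon=N^{-1/q},\qquad \Lambda=\ln\frac{8T}\delta,\qquad \eta=\frac{c_\eta}{\Lambda^5\varepsilon T},\qquad \tau_j=4\cdot2^{j/p}.$$
2. Clip the gradient: $g_t^{\rm c}=\mathrm{clip}_{\tau_J}(g_t)$.
3. If $N\le T^{q/(q+\nu)}$, the epoch is *direct*: set $x_{t+1}=(1-\eta\lambda)x_t-\eta g_t^{\rm c}$.
4. Otherwise the epoch is *buffered*.
   - Let $g_t^j=g_t^{\rm c}$ for the least $j\ge0$ with $\|g_t^{\rm c}\|\le\tau_j$, and let $g_t^j=0$ for all other $j$.
   - For each $1\le j\le J$, split the epoch into phases of $2^j$ steps. Each phase has an independent uniform sign vector $\sigma\in\{\pm1\}^\kappa$ and an accumulator $S\in\mathbb R^{\lceil d/\kappa\rceil}$, initially zero.
   - Pad $g_t^j$ with zeros and view it as a $\lceil d/\kappa\rceil\times\kappa$ matrix. Add $g_t^j\sigma$ to $S$, rounding entries to multiples of $1/(T^2d)$.
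   - Let $b_t^j=2^{-j}S\sigma^\top$, using $S$ and $\sigma$ from the *previous* phase of level $j$ and removing the padding. In the first phase, $b_t^j=0$.
   - Set $x_{t+1}=(1-\eta\lambda)x_t-\eta\big(g_t^0+\sum_{j=1}^Jb_t^j\big)$.

---

**Theorem 3.** *On every instance, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\Gamma(x_t)\le C\ln^5\Big(\frac{8t}\delta\Big)\min\Big\{\Big(\frac\kappa t\Big)^{1/q},\ t^{-1/(q+\nu)}\Big\}\qquad\text{for all }t\ge1.$$
*For finite $\kappa$, its first $t$ steps use $O(\lceil d/\kappa\rceil\ln^2(2td))$ bits of state. For $\kappa=\infty$, it uses none.*

The sign vectors come from the seed. Storing them instead would add $O(\kappa\ln 2t)$ bits.

### 3.3 The Trade-off

**Corollary 1.** *Let $m\ge C\ell^2$ for a sufficiently large $C$. Up to factors polynomial in $\ell$, the least $T$ for which an $(\epsilon,T)$-steady $m$-bit optimizer exists is*
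$$\epsilon^{-q}\min\{1+d/m,\ \epsilon^{-\nu}\}.$$

For finite variance ($p=2$), the number of steps is as follows, up to logarithmic factors.

| State | Lipschitz | Smooth |
|---|---|---|
| $m\ge d$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $\epsilon^\nu d\le m\le d$ | $(d/m)\,\epsilon^{-2}$ | $(d/m)\,\epsilon^{-2}$ |
| $m\le\epsilon^\nu d$ | $\epsilon^{-3}$ | $\epsilon^{-5/2}$ |

**Corollary 2.** *Consider one $m(d)$-bit optimizer for each dimension, with $m(d)=o(d/\ln d)$. Suppose that on every instance with $\lambda=0$, with probability at least $0.99$, we have $\Gamma(x_t)\le Kt^{-a}$ for all $t$, where $K$ and $a$ do not depend on $d$. Then $a\le1/(q+\nu)$.*

## 4 New Ideas in Theoretical Analysis

The hard objective is a valley. Its floor has slope of order $\epsilon$ in a hidden direction $u$. Information about $u$ arrives only in about $n$ rare, large gradients, which we call *spikes*. The optimizer can apply a spike at once, or remember $m$ bits of it and act later.

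**Limiting the immediate response.** The walls of the valley span a hidden subspace, the row space of a random $k\times d$ matrix $A$. Each spike mixes $u$ with a row of $A$. When $k\gg m$, the state cannot separate the two. We show that every response $\Delta$ to a spike satisfies
$$|\langle\Delta,u\rangle|\le3\|A\Delta\|,\qquad \|\Delta\|\le2\sqrt{d/k}\,\|A\Delta\|.$$
Accuracy at the next step limits $\|A\Delta\|$ to about $\epsilon^\nu$. The walls also help the optimizer, because their gradients let it read $Ax_t$ and use it as memory. We count this as $O(k\ell)$ extra bits per spike.

**Combining the two channels.** A union bound over all remembered messages is too weak, because delayed moves can be long and be canceled by later responses. We therefore add fresh Gaussian noise $w_t$ to each spike. The vector $u-\sum_tw_t$ is independent of everything the optimizer sees. So the final iterate can correlate with $u$ only by correlating with the noises $w_t$.

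Each $w_t$ affects the run through just one response and one short message. The responses contribute about $n\epsilon^\nu$ in total. The messages contribute orthogonal martingale increments, of total size $\sqrt{nk\ell/d}$. One of these two quantities must be of order one, which gives the two branches of Theorem 1.

**Releasing gradients slowly.** A gradient of size $2^{j/p}$ occurs at most about once in $2^j$ steps. Algorithm 1 spreads it over that many steps, so the ordinary gradients have time to push back from a wall. One sketch for each size is enough, and sketching multiplies the variance by $\kappa$.

## 5 Conclusion and Limitations

For optimizers that do not read the iterate, optimal anytime convergence under heavy tails requires state nearly linear in the dimension, once $\epsilon^{-\nu}$ exceeds a polylogarithmic factor. With a ridge term allowed, we have determined the cost of every smaller budget down to polylogarithmic size.

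There are four limitations. The logarithmic factors are not tight. For $\lambda=0$, the slowdown in the intermediate regime is only known to lie between $(d/m)^{1/5}$ and $d/m$. Algorithm 1 needs the tail index and the problem parameters. Finally, rules that inspect the iterate, for example through its norm, are outside Definition 1.

## A Missing Proofs for Theorems

Lemmas 1–4 are stated where they are used and proved in Appendix B.

### A.1 The Hard Instances

If $c$ is small, the hypotheses of Theorems 1 and 2 force $\epsilon$ to be small and $d$ to be large. They also give $T\le\epsilon^{-q-1}$, so $\ln T\le C\ell$. The constants $C$ below do not depend on $c$, or on the constant $c_1$ introduced later. Set
$$\beta=200\epsilon,\qquad\theta=(20\beta)^q\le\tfrac12,\qquad t_0=10^{-4}/\theta.$$
We take $c$ small enough that $c\epsilon^{-q}\le t_0$. For a large constant $C_0$, we will choose an integer $k$ with
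$$C_0(m+\ell)\le k\le10^{-5}d.\tag{2}$$

**Objective.** Draw $u,a_1,\dots,a_k$ independently from $\mathcal N(0,I_d/d)$. Let $A$ have rows $a_i$, and let $\bar u$ be the projection of $u$ onto $\ker A$. Call $(u,A)$ *regular* if
$$0.9\le\|u\|\le1.1,\qquad\|A\|_{\rm op}\le2,\qquad\|u-\bar u\|^2\le0.02.$$
This fails with probability at most $10^{-3}$, by Gaussian concentration and Markov's inequality with $\mathbb E\|u-\bar u\|^2=k/d$.

For $z\in\mathbb R^k$, define
$$W(z)=\frac{\|z\|}{16}\quad(\nu=1),\qquad W(z)=\frac{\sqrt{1+\|z\|^2}-1}{16}\quad(\nu=\tfrac12).$$
Let $\overline W(z)=\mathbb E\,W(z+\zeta)$ with $\zeta\sim\mathcal N(0,\epsilon^2I_k/k)$. Convexity and symmetry give $\overline W\ge W$ and $\min\overline W=\overline W(0)\le\epsilon/16$. Put
$$f_0(x)=-\beta\langle u,x\rangle+\overline W(Ax).$$

**Base oracle.** Each step is independently a spike with probability $\theta$. Draw a uniform sign $\varsigma_t$, a vector $w_t\sim\mathcal N(0,I_d/d)$ and a copy $\zeta_t$ of $\zeta$, all independent. With $y_t=u+\varsigma_ta_1+w_t$, return
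$$g_t=\begin{cases}-(\beta/\theta)\,y_t&\text{at a spike},\\ (1-\theta)^{-1}A^\top\nabla W(Ax_t+\zeta_t)&\text{otherwise}.\end{cases}$$

This oracle is unbiased for $\nabla f_0$. For a regular pair, the spike part has $L^p$ norm at most $2.5\beta\theta^{-1/q}=\frac18$, and the other part is bounded by $\frac14$. Centering at most doubles an $L^p$ norm, so the noise has $L^p$ norm at most $\frac34$. Moreover, $f_0$ is $\frac14$-Lipschitz, and it is $\frac14$-smooth when $\nu=\frac12$.

Let $\mathcal S$ be the set of spikes before time $T$, and define
$$r_t=120\,\epsilon^\nu\sqrt{T/t},\qquad\rho_t=2\sqrt{d/k}\;r_t.$$
Call $\mathcal S$ *regular* if it has no element below $t_0$ and
$$|\mathcal S|\le Cn,\qquad\sum_{t\in\mathcal S}r_t\le Cn\epsilon^\nu,\qquad\sum_{t\in\mathcal S}r_t^2\le Cn\ell\epsilon^{2\nu}.\tag{3}$$
Since $\theta T=4000^qn$, Markov's inequality shows that regularity fails with probability at most $10^{-3}$ for a suitable $C$.

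If $W(Ax_t)\le3\epsilon\sqrt{T/t}$, then $\|Ax_t\|\le r_t/2$. Since $\Delta_t=x_{t+1}-\alpha_tx_t$, we obtain
$$W(Ax_t)\le3\epsilon\sqrt{T/t}\ \text{ on }[t_0,T]\quad\Longrightarrow\quad\|A\Delta_t\|\le r_t\ \text{ on }[t_0,T).\tag{4}$$

**Ideal run.** We now simulate the optimizer so that each spike passes only finitely many bits to later steps. Let $\gamma=10^{-3}\epsilon/(T^2\sqrt k)$. Let $Q_t$ round the ball of radius $r_t$ in $\mathbb R^k$ to a $\gamma$-net with at most $(3r_t/\gamma)^k$ points. Start from $\hat x_1=0$ and $\hat z_1=0$.

- At an ordinary step, give the optimizer $(1-\theta)^{-1}A^\top\nabla W(\hat z_t+\zeta_t)$. Set $\hat x_{t+1}=\alpha_t\hat x_t+\Delta_t$ and $\hat z_{t+1}=\alpha_t\hat z_t+A\Delta_t$.
- At a spike, give it $-(\beta/\theta)y_t$. Set
$$\Psi_t=\Delta_t\,\mathbf 1\{\|A\Delta_t\|\le r_t,\ \|\Delta_t\|\le\rho_t\},$$
$$\hat x_{t+1}=\alpha_t\hat x_t+\Psi_t,\qquad \hat z_{t+1}=\alpha_t\hat z_t+Q_t(A\Psi_t).$$

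The *message* of a spike is $\pi_t=(s_{t+1},Q_t(A\Psi_t))$. It takes at most $e^B$ values, where $B=Ck\ell$. Unrolling the recursion gives
$$\hat x_t=Y_t+\sum_{i\in\mathcal S,\ i<t}\mu_{i,t}\Psi_i,\qquad\mu_{i,t}=\prod_{i<j<t}\alpha_j\in[0,1].\tag{5}$$
Here $Y_t$ collects the ordinary updates. The states, the $\mu_{i,t}$ and $Y_t$ are determined by $\omega,\mathcal S,A,(\zeta_j)$ and the messages before time $t$.

Let $\Delta_t^s$ be the update that the optimizer would produce at time $t$ from state $s$ on input $-(\beta/\theta)y_t$.

**Lemma 1.** *With probability at least $1-10^{-3}$, for all $t<T$ and all states $s$,*
$$\|\Delta_t^s\|\le2\sqrt{d/k}\,\|A\Delta_t^s\|,\qquad|\langle\Delta_t^s,u\rangle|\le3\|A\Delta_t^s\|.\tag{6}$$
*Also, for fixed $\omega$ and $\mathcal S$, every $t\in\mathcal S$ satisfies $\mathbb E|\langle\Psi_t,w_t\rangle|\le5r_t$.*

**Lemma 2.** *The run with the base oracle can be coupled with the ideal run so that, outside an event of probability $2\cdot10^{-3}$, both (6) and the following hold. For every $t\le T$, if the base run has $\|A\Delta_i\|\le r_i$ at all spikes $i<t$, then $x_t=\hat x_t$, and $\Psi_i=\Delta_i$ at those spikes.*

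**Lemma 3.** *Fix $\omega$ and $\mathcal S$. Let $X=\hat x_T$ and $\Sigma=\sum_{t\in\mathcal S}\rho_t^2$. There is a random vector $\overline X$ with $\mathbb E\|X-\overline X\|^2\le\Sigma$ such that $\chi=\mathbf 1\{\|\overline X\|\le1\}$ satisfies $\mathbb E[\chi\|X\|^2]\le1+\Sigma$ and*
$$\mathbb E[\chi\langle X,u\rangle]\le\sqrt{\frac{(1+\Sigma)(|\mathcal S|+1)}d}+\sqrt{\frac{2|\mathcal S|B}d}+\Big(5+2\sqrt{\frac{2B}k}\Big)\sum_{t\in\mathcal S}r_t.$$

### A.2 Proof of Theorem 1

Take $k=\lfloor c_1d/(n\ell)\rfloor$. We first choose $c_1\le10^{-5}$ small, and then $c$ small relative to $c_1$. Then (2) holds.

Use $f=f_0$, the base oracle and $\lambda=2\beta$. For a regular pair, strong convexity gives $\|x_\star\|\le\|\nabla F(0)\|/\lambda=\|u\|/2$, so this is an instance. Comparison with the point $\bar u/2$ gives
$$\Gamma(x)\ge\beta\|x-u/2\|^2+W(Ax)-2\epsilon.\tag{7}$$

Say that a run *succeeds* if $\Gamma(x_t)\le\epsilon\sqrt{T/t}$ on $[t_0,T]$. Suppose the theorem is false. Then the run succeeds with probability at least $0.99$ for every regular pair.

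On success, (7) gives the hypothesis of (4) and $\|x_T-u/2\|\le\frac18$. Hence $\|x_T\|\le0.7$ and $\langle x_T,u\rangle\ge\frac14$. By Lemma 2, with probability at least $0.985$, the set $\mathcal S$ is regular and
$$\|X\|\le0.7,\qquad\langle X,u\rangle\ge\tfrac14.\tag{8}$$
Fix $\omega$ and a regular $\mathcal S$ for which (8) has conditional probability at least $0.985$.

By (3),
$$\Sigma\le C\frac dk\,n\ell\epsilon^{2\nu}\le\frac C{c_1}(n\ell\epsilon^\nu)^2\le\frac{Cc^2}{c_1}\le4\cdot10^{-4}.$$
Thus $\Pr[\|X-\overline X\|>0.3]\le0.005$. Let $\mathcal E$ be the event that (8) holds and $\chi=1$. Then $\Pr[\mathcal E]\ge0.98$.

Since $\mathrm{Var}(\|u\|^2)=2/d$, we have $\mathbb E[\|u\|^2\mathbf 1_{\mathcal E^c}]\le0.02+\sqrt{2/d}\le0.022$. Cauchy–Schwarz on $\mathcal E^c$ gives
$$\mathbb E[\chi\langle X,u\rangle]\ge\frac{0.98}4-\sqrt{0.022\,(1+\Sigma)}\ge0.09.$$
On the other hand, Lemma 3 and (3) give
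$$\mathbb E[\chi\langle X,u\rangle]\le C\sqrt{nk\ell/d}+C\sqrt\ell\,n\epsilon^\nu\le C\sqrt{c_1}+Cc.$$
This is a contradiction for small $c_1$ and $c$. ∎

### A.3 Proof of Theorem 2

Take $k=\lceil C_0(m+\ell)\rceil$, which satisfies (2) for small $c$. Let $\phi$ be the convex function that vanishes on $[\frac14,\infty)$, has $\phi'=-1$ on $(-\infty,\frac15]$, and has $\phi'$ affine in between. Then $\phi\ge\frac1{40}$ on $(-\infty,\frac15]$. With $\beta'=10^{-3}\epsilon/\sqrt n$, set
$$F(x)=f(x)=\beta\phi(\langle u,x\rangle)+\overline W(Ax)+\beta'\sqrt{1+\|x\|^2}.$$

Modify the base oracle in two ways.

- At a spike, return $(\beta/\theta)\phi'(\langle u,x_t\rangle)y_t$.
- Independently, with probability $\theta'=10^{-3}/T$, add $1/\theta'$ times the gradient of the last term of $f$.

The added part has $L^p$ norm at most $\beta'(10^3T)^{1/q}\le\frac18$. So Assumptions 2 and 3 hold for regular pairs.

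The point $x^\circ=\bar u/(4\|\bar u\|^2)$ minimizes the first two terms of $f$. Hence $\|x_\star\|\le\|x^\circ\|\le1$ and $\min F\le\epsilon$. It follows that
$$\Gamma(x)\ge\beta\phi(\langle u,x\rangle)+W(Ax)+\beta'\|x\|-\epsilon.$$
On success, this yields the hypothesis of (4) and $\langle u,x_T\rangle>\frac15$. It also yields $\|x_t\|\le Cn$ on $[t_0,T]$, because $T/t_0\le Cn$.

Condition on $\omega,A,(\zeta_j)$ and a regular $\mathcal S$. Over all times and message sequences, $Y_t$ has at most $Te^{|\mathcal S|B}$ possible values, and this list does not depend on $u$. By a Gaussian union bound, with probability at least $1-10^{-3}$,
$$|\langle Y_t,u\rangle|\le C\|Y_t\|\sqrt{nk\ell/d}\qquad\text{for all }t\le T.\tag{9}$$

Suppose the theorem is false, and drive the modified and base oracles with the same randomness. With positive probability, all of the following hold: $(u,A)$ and $\mathcal S$ are regular, the modified run succeeds, the added part never appears, and (9) and the conclusion of Lemma 2 hold.

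Let $t_1$ be the first time in $[t_0,T]$ with $\langle u,x_{t_1}\rangle>\frac15$. At every earlier spike $\phi'=-1$, so the modified run equals the base run through $x_{t_1}$. By (4) and Lemma 2, $x_{t_1}=\hat x_{t_1}$.

Each earlier spike has $\|\Psi_i\|\le\|x_{i+1}\|+\|x_i\|\le Cn$. Therefore $\|Y_{t_1}\|\le Cn^2$ by (5). Now (3), (5), (6) and (9) give
$$\tfrac15<\langle x_{t_1},u\rangle\le Cn^2\sqrt{nk\ell/d}+3\sum_{t\in\mathcal S}r_t\le Cc^{5/2}+Cc.$$
This is a contradiction for small $c$. ∎

### A.4 Proof of Theorem 3

The state consists of two accumulators for each of at most $\log_2T$ levels. Each entry is a multiple of $1/(T^2d)$ of magnitude at most $CT^2\sqrt d$. This proves the state bound.

Let $\mathcal B$ be the ball of radius $2$ around $x_\star$. In the smooth case $\nabla f(x_\star)=-\lambda x_\star$. So in both cases, on $\mathcal B$, we have $\|\nabla f\|\le3$ and $\mathbb E\|g\|^p\le4^p$, and $F$ is $6$-Lipschitz. For the analysis, replace the oracle by zero outside $\mathcal B$. We will show that on a good event the iterates never leave $\mathcal B$, so this change has no effect there.

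Fix an epoch. Let $h_0=\lceil N^2/T\rceil$ if it is direct, and $h_0=1$ if it is buffered. Put
$$E=\frac1{\eta T}=\frac{\Lambda^5\varepsilon}{c_\eta},\qquad\varrho(h)=\sqrt{\frac{\max\{h,h_0\}}T}.$$
Let $\mathsf H(t)$ be the statement that, for all $T\le a\le t'\le t$,
$$x_{t'}\in\mathcal B,\qquad\Gamma(x_{t'})\le25E,\qquad\|x_{t'}-x_a\|\le10\varrho(t'-a).$$

**Lemma 4.** *With probability at least $1-\delta/(2T)$, the following holds for all $T\le a<b\le2T$. If $\mathsf H(b-1)$ holds, then*
$$\|x_b-x_\star\|^2+2\eta\sum_{t=a}^{b-1}\Gamma(x_t)\le\|x_a-x_\star\|^2+\Lambda^{-2},\tag{10}$$
$$\|x_b-x_a\|^2+2\eta\sum_{t=a}^{b-1}\big(\Gamma(x_t)-\Gamma(x_a)\big)\le\Lambda^{-2}\varrho(b-a)^2.\tag{11}$$

These events hold in all epochs with probability at least $1-\delta$. On their intersection, we prove by induction that each epoch starts with
$$\Gamma(x_T)\le10E,\qquad\|x_T-x_\star\|^2\le1+\sum_{\text{earlier epochs}}\Lambda^{-2}.$$
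Both hold for $T=1$. The sum of $\Lambda^{-2}$ over all epochs is at most $\sum_{i\ge3}(i\ln2)^{-2}<1$. So these bounds imply $\mathsf H(T)$. We now assume $\mathsf H(b-1)$ and prove $\mathsf H(b)$.

**Distances.** Inequality (10) with $a=T$ gives $\|x_b-x_\star\|^2\le\|x_T-x_\star\|^2+\Lambda^{-2}\le2$. Inequality (11) gives
$$\|x_b-x_a\|^2\le50\eta(b-a)E+\varrho(b-a)^2\le51\varrho(b-a)^2.$$

**A recent accurate iterate.** Suppose $b-T\ge h_0$. Let $\overline\Gamma_h$ be the average of $\Gamma(x_t)$ over $[b-h,b)$. For $h_0\le h\le b-T$, (11) gives $\overline\Gamma_h\le\Gamma(x_{b-h})+E/(2\Lambda^2)$. Since $(h-1)\overline\Gamma_{h-1}=h\overline\Gamma_h-\Gamma(x_{b-h})$, we get
$$\overline\Gamma_{h-1}\le\overline\Gamma_h+\frac E{2\Lambda^2(h-1)}\qquad(h>h_0).$$
Summing over $h$,
$$\overline\Gamma_{h_0}\le\overline\Gamma_{b-T}+\frac E{2\Lambda}\le\Gamma(x_T)+E\le11E.$$
When $b=2T$, (10) also gives $\overline\Gamma_T\le E$, so $\overline\Gamma_{h_0}\le2E$.

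Hence some $a\ge T$ with $0<b-a\le h_0$ has $\Gamma(x_a)\le11E$, and $\Gamma(x_a)\le2E$ if $b=2T$. When $b-T<h_0$, take $a=T$.

**The current iterate.** We always have $1/T\le\varepsilon^2$, and a direct epoch has $N/T\le\varepsilon^\nu$. Thus $h_0/T\le2\varepsilon^{2\nu}$ and $\|x_b-x_a\|\le15\varepsilon^\nu$.

For $\nu=1$, this gives $\Gamma(x_b)\le\Gamma(x_a)+90\varepsilon$. For $\nu=\frac12$, the function $F$ is $2$-smooth, so
$$\Gamma(x_b)\le2\Gamma(x_a)+2\|x_b-x_a\|^2\le2\Gamma(x_a)+450\varepsilon.$$
With $c_\eta\le1/450$, both cases give $\Gamma(x_b)\le23E$. This proves $\mathsf H(b)$. They also give $\Gamma(x_{2T})\le5E$.

From one epoch to the next, $N$ at most doubles, so $E$ decreases by a factor of at most two. The next epoch therefore starts as required. Finally, $N\ge\frac14\max\{t/\kappa,t^{q/(q+\nu)}\}$ for $t\in[T,2T)$, so $\Gamma(x_t)\le25E$ gives the stated bound. ∎

### A.5 Proofs of the Corollaries

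*Corollary 1.* For the upper bound, apply Theorem 3 with $\delta=0.01$ and $\kappa=\lceil C'd\ell^2/m\rceil\le d$. For large $C'$, the state fits in $m$ bits during the relevant steps. Both exponents in Theorem 3 are at most $\frac12$. So the method is steady for some $T\le C\ell^{5q}\epsilon^{-q}\min\{\kappa,\ell^5\epsilon^{-\nu}\}$.

For the lower bound, let $n_\star=\frac c\ell\min\{d/(m+\ell),\epsilon^{-\nu}\}$. If $n_\star\ge2$, Theorem 1 excludes $T=\lfloor n_\star\epsilon^{-q}\rfloor$. It then excludes every smaller $T$, because a steady optimizer can freeze its iterate after its horizon.

If $n_\star<2$, it suffices to show the classical bound $T\ge c\epsilon^{-q}$ [14]. Take $\lambda=0$ and $f_\pm(x)=3\epsilon\sqrt{1+(x_{(1)}\mp1)^2}$, where $x_{(1)}$ is the first coordinate. Let the oracle return $\nabla f_\pm/\theta$ with probability $\theta=\min\{1,(6\epsilon)^q\}$, and zero otherwise. No point is $\epsilon$-accurate for both functions. If $T\theta\le\frac12$, all answers are zero with probability at least $\frac12$, so the optimizer fails on one of the two with probability at least $\frac14$. ∎

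*Corollary 2.* If $a>1/(q+\nu)$, we may decrease $a$ so that $1/(q+\nu)<a<1/q$. Put $\epsilon=KT^{-a}$. As $T\to\infty$, we have $n\to\infty$ and $n\epsilon^\nu\to0$. Fix a large $T$ and let $d\to\infty$. Then $d/(\ell(m+\ell))\to\infty$, so Theorem 2 applies. This contradicts the guarantee, since $Kt^{-a}\le\epsilon\sqrt{T/t}$ for $t\le T$. ∎

## B Theoretical Analysis

### B.1 Lemmas for the Lower Bounds

**Proof of Lemma 1.** Fix $t$, and condition on $\omega$ and $\varsigma_t$. Each of $u-\varsigma_ta_1$ and $w_t-\varsigma_ta_1$ has law $\mathcal N(0,2I_d/d)$. Each is jointly Gaussian with $y_t$ and uncorrelated with it, hence independent of it. The rows $a_2,\dots,a_k$ are also independent of $y_t$.

For a fixed state $s$, the vector $\Delta=\Delta_t^s$ is a function of $y_t$. Conditioning on $y_t$ gives
$$\Pr\Big[\|A\Delta\|<\tfrac12\sqrt{k/d}\,\|\Delta\|\Big]\le\Pr[\chi^2_{k-1}<k/4]\le e^{-k/C},$$
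$$\Pr\Big[|\langle\Delta,u-\varsigma_ta_1\rangle|>\sqrt{k/d}\,\|\Delta\|\Big]\le2e^{-k/4}.$$
Outside these events, (6) holds, because $|\langle\Delta,a_1\rangle|\le\|A\Delta\|$. A union bound over the $T2^m$ pairs $(t,s)$, together with (2), proves the first claim.

For the second claim, let $e_s=\Delta_t^s/\|\Delta_t^s\|$, with $e_s=0$ if $\Delta_t^s=0$. The vector $\Psi_t$ is a multiple of some $e_s$, and it satisfies $\|A\Psi_t\|\le r_t$ and $\|\Psi_t\|\le\rho_t$. The standard bound for a maximum of Gaussians gives
$$\mathbb E|\langle\Psi_t,w_t\rangle|\le r_t+\rho_t\,\mathbb E\max_s|\langle e_s,w_t-\varsigma_ta_1\rangle|\le r_t+2\rho_t\sqrt{\frac{m+1}d}\le5r_t.\qquad∎$$

**Proof of Lemma 2.** Use the same $u,A,\omega,\mathcal S,(\varsigma_t),(w_t)$ in both runs. In the ideal run, $\|\hat z_t-A\hat x_t\|\le T\gamma$ always holds, because $\alpha_t\le1$.

Suppose the states and iterates agree before an ordinary step. The two arguments of $\nabla W$ are Gaussian with covariance $\epsilon^2I_k/k$, and their means differ by at most $T\gamma$. A maximal coupling makes them equal except with probability $T\gamma\sqrt k/\epsilon=10^{-3}/T$. After any disagreement, continue with independent copies of $\zeta$. Both marginal laws are preserved.

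Exclude the coupling failures and the failure of (6). The runs can then first separate only at a spike with $\Psi_i\ne\Delta_i$. But $\|A\Delta_i\|\le r_i$ and (6) imply $\|\Delta_i\|\le\rho_i$, and hence $\Psi_i=\Delta_i$. ∎

**Proof of Lemma 3.** All sums range over $t\in\mathcal S$. Let $\mathcal G_0$ be the $\sigma$-field generated by $u,A,(\zeta_t),(\varsigma_t)$. Let $\mathcal G$ be generated by $\mathcal G_0$ and all messages.

*Conditional independence.* Given $\mathcal G_0$, the message $\pi_t$ is a function of $w_t$ and the earlier messages. Fixing the whole message sequence therefore imposes one separate constraint on each $w_t$. So the $w_t$ remain independent given $\mathcal G$, and
$$\widehat w_t:=\mathbb E[w_t\mid\mathcal G]=\mathbb E[w_t\mid\mathcal G_0,\pi_{\le t}].$$
Since $w_t$ is independent of $\mathcal G_0$ and $\pi_{<t}$, the $\widehat w_t$ are martingale differences. Lemma 7 gives
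$$\mathbb E\|\widehat w_t\|^2\le\frac{2B}d,\qquad\mathbb E\Big\|\sum_t\widehat w_t\Big\|^2\le\frac{2|\mathcal S|B}d.\tag{12}$$

Given $\mathcal G$, the quantities $Y_T$ and $\mu_{t,T}$ in (5) are fixed, and $\Psi_t$ is a function of $w_t$ alone. Define
$$\overline X=Y_T+\sum_t\mu_{t,T}\,\mathbb E[\Psi_t\mid\mathcal G].$$
Conditional independence gives $\mathbb E[\|X-\overline X\|^2\mid\mathcal G]\le\Sigma$. Since $\chi$ is $\mathcal G$-measurable, also $\mathbb E[\chi\|X\|^2]\le1+\Sigma$.

*Replacing $u$ by the noise.* Let $\xi=u-\sum_tw_t$. This Gaussian vector has covariance $(|\mathcal S|+1)I_d/d$ and is uncorrelated with every $u+w_t$. The vector $X$ is a function of $A,(\zeta_t),(\varsigma_t)$ and the vectors $u+w_t$. Hence $X$ is independent of $\xi$. Writing $\langle X,\xi\rangle=\|X\|\langle X/\|X\|,\xi\rangle$ and applying Cauchy–Schwarz,
$$\mathbb E[\chi\langle X,\xi\rangle]\le\sqrt{(1+\Sigma)(|\mathcal S|+1)/d}.\tag{13}$$

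*Separating the two channels.* Given $\mathcal G$, the only term of (5) that depends on $w_t$ is $\mu_{t,T}\Psi_t$. Therefore
$$\mathbb E\Big[\chi\Big\langle X,\sum_tw_t\Big\rangle\Big]=\mathbb E\Big[\chi\Big\langle\overline X,\sum_t\widehat w_t\Big\rangle\Big]+\sum_t\mathbb E\big[\chi\mu_{t,T}\langle\Psi_t,w_t-\widehat w_t\rangle\big].$$
By (12), the first term is at most $\sqrt{2|\mathcal S|B/d}$. By Lemma 1 and (12), each summand in the second is at most
$$5r_t+\rho_t\sqrt{2B/d}=\big(5+2\sqrt{2B/k}\big)r_t.$$
Adding (13) completes the proof. ∎

### B.2 Lemma for the Upper Bound

**Proof of Lemma 4.** Let $\mathbb E_t$ condition on the oracle samples before time $t$ and on the sign vectors of all phases that ended before $t$. This information determines $x_t$.

Put $V=\varepsilon^2T\ge1$ and $s=C\Lambda$. We use $O(T^3)$ concentration events, each failing with probability at most $2e^{-s}$. For large $C$, their total failure probability is at most $\delta/(2T)$. We repeatedly use $\Pr[\|X\|>e\|X\|_s]\le e^{-s}$.

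Fix $a<b$, and set $h=\max\{b-a,h_0\}\le T$ and $\varrho=\sqrt{h/T}$. Let $(z,R)$ be either $(x_\star,2)$ or $(x_a,10\varrho)$. In both cases $\varrho\le R$. Define
$$d_t=\mathrm{clip}_R(x_t-z),\qquad v_t=(x_t-x_{t+1})/\eta.$$
The concentration events are stated for $d_t$, so they do not involve conditioning on $\mathsf H$. Under $\mathsf H(b-1)$, we have $d_t=x_t-z$ on $[a,b)$.

We claim that, on the concentration events and under $\mathsf H(b-1)$,
$$\sum_{t=a}^{b-1}\|v_t\|^2\le C\Lambda^3Vh,\qquad\Big|\sum_{t=a}^{b-1}\langle v_t-\nabla F(x_t),d_t\rangle\Big|\le C\Lambda^3R\sqrt{Vh}.\tag{14}$$
Assume this for now. Expand $\|x_{t+1}-z\|^2$, use convexity, and sum. Since $\eta\sqrt{Vh}=c_\eta\Lambda^{-5}\varrho$,
$$\|x_b-z\|^2+2\eta\sum_{t=a}^{b-1}\big(F(x_t)-F(z)\big)\le\|x_a-z\|^2+Cc_\eta\Lambda^{-2}(\varrho^2+R\varrho).$$
For small $c_\eta$, this gives (10) and (11).

It remains to prove (14). In a direct epoch, write $g_t^0=g_t^{\rm c}$ and omit the levels $j\ge1$. In a buffered epoch, let $\tilde b_t^j$ be the value of $b_t^j$ without rounding. Then
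$$v_t-\nabla F(x_t)=e_t+(g_t^0-\mathbb E_tg_t^0)+\sum_{j=1}^J(\tilde b_t^j-\mathbb E_tg_t^j),$$
where $e_t$ is the clipping bias plus the rounding error.

*Bias.* On $\mathcal B$, the clipping bias has norm at most $4^p\tau_J^{1-p}=4\varepsilon$. The rounding error is at most $J\sqrt{2d}/(T^2d)\le\varepsilon$. So $e_t$ contributes at most $5\varepsilon hR\le5R\sqrt{Vh}$ to the second sum in (14).

*Direct part.* In both kinds of epoch,
$$\|g_t^0\|^2\le16Vh_0,\qquad\mathbb E_t\|g_t^0\|^2\le16V.$$
In a buffered epoch this follows from $\|g_t^0\|\le4$. In a direct epoch it follows from $\tau_J=4N\varepsilon$ and $4^p\tau_J^{2-p}=16N\varepsilon^2$. Apply Lemma 5 to the centered versions of $\langle g_t^0,d_t\rangle$ and $\|g_t^0\|^2$. Since $h\ge h_0$,
$$\Big|\sum_t\langle g_t^0-\mathbb E_tg_t^0,d_t\rangle\Big|\le C\Lambda R\sqrt{Vh},\qquad\sum_t\|g_t^0\|^2\le C\Lambda Vh.$$
Together with $\|\lambda x_t\|\le3$, this proves (14) for direct epochs.

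*Size of a buffered level.* Fix $j\ge1$ and let $L=2^j$. Denote its phases by $P_1,P_2,\dots$, with starting times $t_i$ and sign vectors $\sigma_i$. Put
$$G_i=\sum_{t\in P_i}g_t^j,\qquad\widehat G_i=G_i\sigma_i\sigma_i^\top,$$
with the padding removed. Thus $\tilde b_t^j=\widehat G_i/L$ for $t\in P_{i+1}$.

A buffered epoch has $\kappa N\le T$, so
$$\kappa\tau_j^2\le16L\kappa N^{2/p-1}=16L\kappa N\varepsilon^2\le16LV.$$
Each step has level $j$ with conditional probability at most $4^p/\tau_{j-1}^p=2/L$. The number $n_i$ of such steps in $P_i$ therefore satisfies $\mathbb E\,e^{n_i}\le e^{2(e-1)}$, and so $\|n_i\|_s\le Cs$.

The vector $\sigma_i$ does not affect any query in $P_i$. Hence it is independent of $G_i$ and of the information at time $t_i$. Lemma 6 applied to each row, followed by Minkowski's inequality, gives $\|G\sigma_i\|_s\le\sqrt s\,\|G\|_F$ for every fixed matrix $G$. Therefore $\|\widehat G_i\|_s\le Cs^{3/2}\sqrt{VL}$. On the concentration events,
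$$\|\tilde b_t^j\|\le C\Lambda^{3/2}\sqrt{V/L},\qquad\|\mathbb E_tg_t^j\|\le\frac{2\tau_j}L\le8\sqrt{V/L}.\tag{15}$$
The first bound sums geometrically over $j$. This proves the first inequality in (14).

*Cancellation within a buffered level.* Call $i$ *complete* if $P_i\cup P_{i+1}\subset[a,b)$. For each complete $i$, group the terms $-\mathbb E_tg_t^j$ for $t\in P_i$ with the terms $\tilde b_t^j$ for $t\in P_{i+1}$.

At most $6\min\{h,L\}$ terms belong to no group. By (15), they contribute at most $C\Lambda^{3/2}R\sqrt{Vh}$.

Within each group, replace $d_t$ by $d_{t_i}$. Under $\mathsf H(b-1)$, we have $\|d_t-d_{t_i}\|\le10\sqrt{2L/T}$. There are at most $2h$ terms, so by (15) the total change is at most
$$C\Lambda^{3/2}h\sqrt{V/T}=C\Lambda^{3/2}\varrho\sqrt{Vh}\le C\Lambda^{3/2}R\sqrt{Vh}.$$

What remains is the sum, over complete $i$, of
$$M_i=\Big\langle\widehat G_i-\sum_{t\in P_i}\mathbb E_tg_t^j,\ d_{t_i}\Big\rangle.$$
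Since $\mathbb E[\sigma_i\sigma_i^\top]=I$, we have $\mathbb E_{t_i}M_i=0$, and $M_i$ is determined at time $t_{i+1}$. There are at most $h/L$ such terms, each with $\|M_i\|_s\le CRs^{3/2}\sqrt{VL}$. Lemma 6 gives $|\sum_iM_i|\le C\Lambda^2R\sqrt{Vh}$, except with probability $e^{-s}$.

Summing over the $J\le2\Lambda$ levels proves the second inequality in (14). ∎

## C Technical Lemmas

**Lemma 5** (Freedman [4]). *Let $X_1,\dots,X_h$ be real martingale differences with $|X_i|\le K$, whose conditional variances sum to at most a constant $U$. For every $s>0$, with probability at least $1-2e^{-s}$,*
$$\Big|\sum_iX_i\Big|\le\sqrt{2Us}+\tfrac23Ks.$$

**Lemma 6** (Rio [17]). *For real martingale differences in $L^s$, with $s\ge2$,*
$$\Big\|\sum_iX_i\Big\|_s^2\le(s-1)\sum_i\|X_i\|_s^2.$$

The last lemma is a standard bound on the Fisher information in a quantized Gaussian sample; see [1].

**Lemma 7.** *Let $w\sim\mathcal N(0,I_d/d)$, and let $\pi$ be a function of $w$ taking at most $e^B$ values. Then $\mathbb E\|\mathbb E[w\mid\pi]\|^2\le2B/d$.*

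*Proof.* Consider a value of $\pi$ with probability $P>0$, and let $\bar w$ be the corresponding conditional mean. For every $v\in\mathbb R^d$, Jensen's inequality gives $Pe^{\langle v,\bar w\rangle}\le e^{\|v\|^2/(2d)}$. Taking $v=d\bar w$ yields $\|\bar w\|^2\le\frac2d\ln\frac1P$. Now average over the values of $\pi$, whose entropy is at most $B$. ∎
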